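\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}{Remark}
\newenvironment{dem}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{A short proof of the general representation of $\delta$-normal sets to
sublevels of convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The formula of Hantoute and Svensson for the $\delta$-normal set to a sublevel
set of a supremum of proper, lower semicontinuous, and convex functions is
derived from one application of the bipolar theorem. The argument gives both
inclusions at once and needs no subdifferential calculus. It is the same
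whether the nominal point is feasible or not, and whether the sublevel set is
empty or not. The original generality is kept: a dual pair of locally convex
spaces, an arbitrary index set, and any level, $+\infty$ included.
\end{abstract}

\section{Introduction}

In \cite[Theorem 5]{HS}, Hantoute and Svensson consider the supremum
$\Phi=\sup_{t\in T}\Phi_{t}$ of an arbitrary family of proper, convex and lower
semicontinuous (lsc) functions on a locally convex space. They show that, for
all $\bar{x}\in\dom\Phi$, $\delta\geq0$ and $\lambda\in(-\infty,+\infty]$,
\begin{equation}
\mathrm{N}^{\delta}_{([\Phi\leq\lambda]\cap\dom\Phi)\cup(\bar{x}+[\Phi\leq
\Phi(\bar{x})]_{\infty})}(\bar{x})
=\limsup_{\substack{\sum_{i=1}^{k}\mu_{i}(\nu-\Phi_{t_{i}}(\bar{x})
+\varepsilon_{i})\rightarrow\delta,\ \nu\uparrow\lambda\\
\mu_{i}>0,\ \varepsilon_{i}\geq0,\ t_{i}\in T,\ k\geq1}}
\ \sum_{i=1}^{k}\mu_{i}\partial_{\varepsilon_{i}}\Phi_{t_{i}}(\bar{x}).
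\label{main}
\end{equation}
Here, as in their proof, $\nu=\lambda$ when $\lambda$ is finite. No
qualification condition is required, the point $\bar{x}$ may violate the
constraint $\Phi\leq\lambda$, and the set $[\Phi\leq\lambda]$ may be empty.
Formula (\ref{main}) extends a result of Kutateladze \cite{K} on a single
function. It is also the basis of the formulas with exact subdifferentials
given in \cite{HS}, which include that of Cabot and Thibault \cite{CT}.

The proof in \cite{HS} treats the two inclusions separately, and divides the
harder one into the cases $\Phi(\bar{x})\leq\lambda<+\infty$, $\lambda=+\infty$
and $\Phi(\bar{x})>\lambda$. It uses an $\varepsilon$-subdifferential rule for
suprema, the $\varepsilon$-sum rule, and eight auxiliary lemmas. These involve
an approximation by levels at which Slater's condition holds, and the maximal
monotonicity of an operator built from $\varepsilon$-directional derivatives.

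We know of no other proof of the complete statement, although several related
formulas have appeared since. The $\varepsilon$-normal set to an intersection of
closed convex sets is described in \cite{PA}, and the normal cone to $\dom\Phi$
in \cite{CH,CHL}. Recently Caro, Correa and Hantoute \cite[Theorem 4]{CCH}
deduced from \cite{CH} a formula for the normal cone to $[\Phi\leq0]$. They
assume less on the functions, but deal with $\delta=0$ and feasible points.

The purpose of this note is to prove (\ref{main}) directly. We keep the vector
sum and the scalar sum in (\ref{main}) together as a pair. For a fixed $\nu$
these pairs form a convex cone, whose polar is read off from the definitions.
It has one part which encodes $[\Phi\leq\nu]$ and another which encodes
$[\Phi\leq\Phi(\bar{x})]_{\infty}$. Formula (\ref{main}) is then the bipolar
theorem for this cone.

The device of replacing convex inequalities by affine ones and separating in one
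more dimension is not ours. It comes from the Farkas lemma for infinite systems,
linear (Chu \cite{Chu}, Fan \cite{Fan}) or convex (Dinh, Goberna and L\'{o}pez
\cite{DGL}; see also \cite{DGLS,DGV}), which is the earlier work closest to our
argument. Up to closure and a linear change of variables, our cone is the
characteristic cone used there. The case of (\ref{main}) where $\lambda$ is
finite and $[\Phi\leq\lambda]\neq\emptyset$ could thus be deduced from that
lemma, which we shall not use. What we add is the observation that the recession
term in (\ref{main}) makes consistency of the system irrelevant, so that the
argument ends one step before the proof of the Farkas lemma does (Remark
\ref{remk}). The level $+\infty$ is covered as well, because the cones decrease
with $\nu$.

Section \ref{s2} fixes the notation and states the two textbook facts on which
we rely. The whole proof consists of Lemma \ref{aff} in Section \ref{s3} and the
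proof of Theorem \ref{tmain} in Section \ref{s4}. The Appendix, which the proof
does not need, determines the upper limit when $\nu$ is allowed to approach a
finite $\lambda$ from below.

\section{Notations and Definitions\label{s2}}

Throughout, $(X,Y)$ is a dual pair of real vector spaces with separating
bilinear form $\langle\cdot,\cdot\rangle$. Each space carries a locally convex
topology compatible with this duality. We write $\Gamma_{0}(X)$ for the set of
proper, convex and lsc functions $f:X\rightarrow\mathbb{R}\cup\{+\infty\}$, and
put $[f\leq\lambda]:=\{x\mid f(x)\leq\lambda\}$,
$[f<\lambda]:=\{x\mid f(x)<\lambda\}$ and $\dom f:=[f<+\infty]$. For
$\bar{x}\in\dom f$, $S\subset X$ and $\varepsilon,\delta\geq0$, the
$\varepsilon$-subdifferential and the $\delta$-normal set are
\begin{align*}
\partial_{\varepsilon}f(\bar{x})&:=\{x^{\ast}\in Y\mid\langle x^{\ast},
x-\bar{x}\rangle\leq f(x)-f(\bar{x})+\varepsilon\text{ for all }x\in X\},\\
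\mathrm{N}_{S}^{\delta}(\bar{x})&:=\{x^{\ast}\in Y\mid\langle x^{\ast},
x-\bar{x}\rangle\leq\delta\text{ for all }x\in S\}.
\end{align*}
The recession cone of a non-empty closed convex set $S$ is
$S_{\infty}:=\{v\mid x+\mathbb{R}_{+}v\subset S\}$, where $x$ is any point of
$S$. By $\cone G$ we mean the set of sums $\sum_{i=1}^{k}\mu_{i}g_{i}$ with
$k\geq1$, $\mu_{i}>0$ and $g_{i}\in G$.

The only results used without proof are two standard consequences of the
Hahn--Banach theorem.

\begin{itemize}
\item[(A)] Every $f\in\Gamma_{0}(X)$ is the pointwise supremum of its continuous
affine minorants \cite[Proposition I.3.1]{ET}.

\item[(B)] Let $G\subset Y\times\mathbb{R}$ be non-empty. A pair $(\xi,\delta)$
belongs to $\cl(\cone G)$ if and only if $\langle\xi,v\rangle\leq s\delta$ for
every $(v,s)\in X\times\mathbb{R}$ such that
\[
\langle x^{\ast},v\rangle\leq sr\quad\text{for all }(x^{\ast},r)\in G.
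\]
This is the bipolar theorem \cite[Theorem 1.1.9]{Z} for the pairing
$\langle x^{\ast},v\rangle-sr$.
\end{itemize}

From now on we fix a non-empty family $(\Phi_{t})_{t\in T}\subset\Gamma_{0}(X)$,
its supremum $\Phi$, and a point $\bar{x}\in\dom\Phi$. In particular,
$\Phi(\bar{x})$ and all the $\Phi_{t}(\bar{x})$ are real numbers. We abbreviate
\[
R:=[\Phi\leq\Phi(\bar{x})]_{\infty}.
\]

Finally, we spell out the Painlev\'{e}--Kuratowski upper limit in (\ref{main}).
The level $\nu$ ranges over
\[
\Lambda:=\{\lambda\}\ \text{ if }\lambda<+\infty,\qquad
\Lambda:=\mathbb{R}\ \text{ if }\lambda=+\infty.
\]
A vector $\xi\in Y$ belongs to the upper limit when, for each
$\nu_{0}\in\Lambda$, every neighborhood of $(\xi,\delta)$ in $Y\times\mathbb{R}$
contains a pair
\begin{equation}
\Big(\sum_{i=1}^{k}\mu_{i}x_{i}^{\ast},\ \sum_{i=1}^{k}\mu_{i}
(\nu-\Phi_{t_{i}}(\bar{x})+\varepsilon_{i})\Big) \label{pair}
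\end{equation}
with $\nu\in\Lambda$, $\nu\geq\nu_{0}$, $k\geq1$, $\mu_{i}>0$,
$\varepsilon_{i}\geq0$, $t_{i}\in T$ and
$x_{i}^{\ast}\in\partial_{\varepsilon_{i}}\Phi_{t_{i}}(\bar{x})$.

\section{$\varepsilon$-subgradients and pointwise suprema\label{s3}}

In this section we recover $\Phi$ and $R$ from the approximate subgradients of
the data at $\bar{x}$, which we collect in the set
\[
M:=\{(x^{\ast},\varepsilon-\Phi_{t}(\bar{x}))\mid t\in T,\ \varepsilon\geq0,\
x^{\ast}\in\partial_{\varepsilon}\Phi_{t}(\bar{x})\}\subset Y\times\mathbb{R}.
\]

\begin{lem}
\label{aff}The set $M$ has the following properties\emph{:}

\emph{(i)} $\Phi(\bar{x}+v)=\sup\{\langle x^{\ast},v\rangle-c\mid
(x^{\ast},c)\in M\}$ for all $v\in X$. In particular, $M\neq\emptyset$.

\emph{(ii)} If $(x^{\ast},c)\in M$ and $c^{\prime}\geq c$, then
$(x^{\ast},c^{\prime})\in M$.

\emph{(iii)} $R=\{v\in X\mid\langle x^{\ast},v\rangle\leq0\text{ for all }
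(x^{\ast},c)\in M\}$.
\end{lem}

\begin{dem}
Given $(x^{\ast},c)\in Y\times\mathbb{R}$ and $t\in T$, put
$\varepsilon:=c+\Phi_{t}(\bar{x})$. The affine function
$\langle x^{\ast},\cdot-\bar{x}\rangle-c$ is a minorant of $\Phi_{t}$ exactly
when
\[
\langle x^{\ast},x-\bar{x}\rangle\leq\Phi_{t}(x)-\Phi_{t}(\bar{x})
+\varepsilon\quad\text{for all }x\in X,
\]
that is, when $\varepsilon\geq0$ (take $x=\bar{x}$) and
$x^{\ast}\in\partial_{\varepsilon}\Phi_{t}(\bar{x})$. So $M$ is the list of the
continuous affine minorants of the functions $\Phi_{t}$. This gives (ii) and,
by (A), also (i).

By (i), a vector $v$ lies in $R$ if and only if
$\tau\langle x^{\ast},v\rangle\leq\Phi(\bar{x})+c$ for all $\tau\geq0$ and
$(x^{\ast},c)\in M$. Since $0\leq\Phi(\bar{x})+c<+\infty$, we get (iii).
\end{dem}

\section{Bipolar approach\label{s4}}

We can now prove the theorem of Hantoute and Svensson.

\begin{thm}
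\label{tmain}Let $(\Phi_{t})_{t\in T}\subset\Gamma_{0}(X)$ be a non-empty family
with supremum $\Phi$. Then formula \emph{(\ref{main})} holds for all
$\bar{x}\in\dom\Phi$, $\delta\geq0$ and $\lambda\in(-\infty,+\infty]$.
\end{thm}

\begin{dem}
Denote by $L$ the right-hand side of (\ref{main}), and let $\xi\in Y$. For a
given $\nu\in\mathbb{R}$, the pairs (\ref{pair}) are precisely the elements of
\[
K_{\nu}:=\cone\{(x^{\ast},\nu+c)\mid(x^{\ast},c)\in M\}.
\]
By Lemma \ref{aff}(ii) we have $K_{\nu}\subset K_{\nu_{0}}$ whenever
$\nu\geq\nu_{0}$. Hence the definition of $L$ reads
\begin{equation}
\xi\in L\iff(\xi,\delta)\in\cl K_{\nu}\ \text{ for all }\nu\in\Lambda.
\label{one}
\end{equation}

Fix $\nu\in\mathbb{R}$. By (B), $(\xi,\delta)\in\cl K_{\nu}$ if and only if
$\langle\xi,v\rangle\leq s\delta$ for every solution
$(v,s)\in X\times\mathbb{R}$ of the system
\begin{equation}
\langle x^{\ast},v\rangle\leq s(\nu+c)\quad\text{for all }(x^{\ast},c)\in M.
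\label{polar}
\end{equation}
Lemma \ref{aff} solves this system:

\begin{itemize}
\item for $s>0$, (\ref{polar}) means that $\bar{x}+s^{-1}v\in[\Phi\leq\nu]$, by (i);

\item for $s<0$, (\ref{polar}) fails, since $M\neq\emptyset$ and (ii) allows us
to let $c\rightarrow+\infty$ with $x^{\ast}$ fixed;

\item for $s=0$, (\ref{polar}) means that $v\in R$, by (iii).
\end{itemize}

\noindent Thus $(\xi,\delta)\in\cl K_{\nu}$ if and only if
\begin{equation}
\langle\xi,x-\bar{x}\rangle\leq\delta\ \text{ for all }x\in[\Phi\leq\nu]
\qquad\text{and}\qquad\langle\xi,v\rangle\leq0\ \text{ for all }v\in R.
\label{two}
\end{equation}
As $R$ is a cone and $\delta\geq0$, the second condition is equivalent to
$\langle\xi,v\rangle\leq\delta$ for all $v\in R$. Therefore (\ref{one}) and
(\ref{two}) give
\begin{equation}
L=\mathrm{N}^{\delta}_{S\cup(\bar{x}+R)}(\bar{x}),\qquad\text{where }
S:=\bigcup_{\nu\in\Lambda}[\Phi\leq\nu]. \label{three}
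\end{equation}
Since $S=[\Phi\leq\lambda]\cap\dom\Phi$, this is (\ref{main}).
\end{dem}

\bigskip

Some features of formula (\ref{main}) can be read from this proof.

\begin{rem}
\label{remk}\normalfont
(i) The set $\bar{x}+R$ comes from the solutions of (\ref{polar}) with $s=0$.
If $[\Phi\leq\nu]$ contains a point $x_{0}$, then it contains $x_{0}+R$, by
Lemma \ref{aff}, and the second condition in (\ref{two}) follows from the first.
This is the additional step which leads to the Farkas lemma for consistent
systems. Formula (\ref{main}) does not require it.

(ii) One may allow $\mu_{i}\geq0$, as in the introduction of \cite{HS}. This
adds to $K_{\nu}$ at most the origin, which already lies in $\cl K_{\nu}$.

(iii) The proof works for every compatible topology on $Y$. If $X$ is a
reflexive Banach space and $Y=X^{\ast}$, the upper limit can therefore be taken
in norm (compare \cite[Corollary 11]{HS}).
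\end{rem}

The rule for suprema \cite[Theorem 2]{HS}, an ingredient of the original proof,
now becomes a consequence.

\begin{cor}
For $\gamma>0$, let $A_{\gamma}$ be the union of the sets
$\sum_{i=1}^{k}\alpha_{i}\partial_{\varepsilon_{i}}\Phi_{t_{i}}(\bar{x})$ over
all $k\geq1$, $t_{i}\in T$, $\varepsilon_{i}\geq0$ and $\alpha_{i}>0$ such that
\[
\sum_{i=1}^{k}\alpha_{i}=1,\qquad
\sum_{i=1}^{k}\alpha_{i}(\Phi(\bar{x})-\Phi_{t_{i}}(\bar{x})+\varepsilon_{i})
=\gamma.
\]
Then $\partial_{\varepsilon}\Phi(\bar{x})=\bigcap_{\gamma>\varepsilon}
\cl A_{\gamma}$ for every $\varepsilon\geq0$.
\end{cor}

\begin{dem}
Averaging the subgradient inequalities shows that $A_{\gamma}$ lies in the
closed set $\partial_{\gamma}\Phi(\bar{x})$, which gives ``$\supset$''.

Conversely, let $\xi\in\partial_{\varepsilon}\Phi(\bar{x})$ and
$\gamma>\varepsilon$. On $X\times\mathbb{R}$, with the usual pairing, put
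$\Psi_{t}(x,r):=\Phi_{t}(x)-r$ and $\bar{z}:=(\bar{x},\Phi(\bar{x}))$. Then
$\sup_{t}\Psi_{t}$ vanishes at $\bar{z}$, its $0$-sublevel set is the epigraph
$\epi\Phi$, and
\[
(\xi,-1)\in\mathrm{N}^{\varepsilon}_{\epi\Phi}(\bar{z}),\qquad
\partial_{\beta}\Psi_{t}(\bar{z})=\partial_{\beta}\Phi_{t}(\bar{x})\times\{-1\}
\quad(\beta\geq0).
\]
Theorem \ref{tmain} provides a net of finite sums, with
$x_{i}^{\ast}\in\partial_{\varepsilon_{i}}\Phi_{t_{i}}(\bar{x})$, along which
\[
\sum_{i}\mu_{i}x_{i}^{\ast}\rightarrow\xi,\qquad\sum_{i}\mu_{i}\rightarrow1,
\qquad\sum_{i}\mu_{i}(\Phi(\bar{x})-\Phi_{t_{i}}(\bar{x})+\varepsilon_{i})
\rightarrow\varepsilon.
\]
After dividing by $\sum_{i}\mu_{i}$ we may assume that $\sum_{i}\mu_{i}=1$. The
last sum is eventually less than $\gamma$, and we make it equal to $\gamma$ by
adding the same positive number to each $\varepsilon_{i}$. Hence
$\xi\in\cl A_{\gamma}$.
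\end{dem}

\section{A Technical Appendix: Levels below $\lambda$}

For a finite $\lambda$ we have taken $\nu=\lambda$ in (\ref{main}), as is done
in the proof of \cite[Theorem 5]{HS}. The symbol $\nu\uparrow\lambda$ could also
be understood to allow $\nu<\lambda$. Our argument settles this reading too.

\begin{cor}
Let $\lambda\in\mathbb{R}$ and $\delta\geq0$, and let $L^{\prime}$ be the upper
limit in \emph{(\ref{main})} taken over $\nu\rightarrow\lambda$ with
$\nu<\lambda$. Then
\[
L^{\prime}=\mathrm{N}^{\delta}_{[\Phi<\lambda]\cup(\bar{x}+R)}(\bar{x}).
\]
This set contains the left-hand side of \emph{(\ref{main})}. The two are equal,
except possibly when $\Phi$ attains its infimum and $\lambda=\min\Phi$.
\end{cor}

\begin{dem}
The proof of (\ref{three}) is valid for every non-empty set
$\Lambda\subset\mathbb{R}$. The choice $\Lambda=(-\infty,\lambda)$ gives the
formula, and the inclusion follows. If $[\Phi\leq\lambda]=\emptyset$, equality
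is clear. If $\Phi(x_{0})<\lambda$ for some $x_{0}$, then each
$x\in[\Phi\leq\lambda]$ is the limit, as $\tau\downarrow0$, of the points
$x+\tau(x_{0}-x)\in[\Phi<\lambda]$, so the two $\delta$-normal sets coincide.
The only remaining case is $\lambda=\min\Phi$.
\end{dem}

\bigskip

Allowing $\nu\leq\lambda$ gives the same set $L^{\prime}$, because
$K_{\lambda}\subset K_{\nu}$ for $\nu<\lambda$. The exception does occur. Take
$X=\mathbb{R}$, a single function $\Phi$ equal to $0$ on $[-1,1]$ and to
$+\infty$ elsewhere, and $\bar{x}=\lambda=\delta=0$. The left-hand side of
(\ref{main}) is $\{0\}$, whereas $[\Phi<0]=\emptyset$ and $R=\{0\}$ give
$L^{\prime}=\mathbb{R}$. So the convention $\nu=\lambda$ is needed for
(\ref{main}) to hold at every finite level.

\end{document}
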